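\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\ave}{ave}

\begin{document}

\title{Short proofs for imputation by data depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Mozharovskyi, Josse and Husson on imputation by data depth. Consistency under elliptical symmetry, for one incomplete row and for one incomplete column, follows from Pythagoras' theorem, a reflection and a separating hyperplane. The agreement of Mahalanobis depth imputation with regression, with stationarity of the covariance determinant and with regularized PCA holds because each says that the same matrix vanishes at the missing entries. This also yields the converse implications. Counterexamples show that the two consistency theorems are false as printed, and we prove each under one non-degeneracy condition. For one row, it is the condition already invoked in the original proof. Both conditions hold for the Tukey, zonoid and Mahalanobis depths.
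\end{abstract}

\section{Introduction}

An incomplete observation determines an affine subspace, and to impute it is to select a point of that subspace. Regression (Buck, 1960) and regularized principal component analysis (PCA; Josse and Husson, 2012) base this selection on means and covariances. Mozharovskyi, Josse and Husson (2020), henceforth MJH, select the point that lies deepest in the data cloud. According to their Theorems~1 and~2, this rule asymptotically recovers the conditional center of an elliptical distribution. Their Theorem~3 identifies its Mahalanobis version with the classical methods.

The only earlier proofs we know are those of MJH. For Theorems~1 and~2, they rotate the distribution into a standard position and examine its depth regions, with a separate argument for each theorem. Both arguments stop at the population level, although convergence of depth regions does not by itself make constrained maximizers converge. For Theorem~3, they expand a determinant under rank-one updates and rearrange triple sums over singular vectors.

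Here a single reflection replaces both population arguments, a single separation supplies the passage to the limit, and a single matrix replaces the computations for Theorem~3. No result of MJH and no external theorem on depths enters the proofs of the three theorems.

The tools are classical. The elliptical shape of depth contours goes back to Liu and Singh (1993); see also Zuo and Serfling (2000b). Our reflection adapts the usual argument that a center of symmetry is a deepest point (see Dyckerhoff, 2004). Lemma~\ref{lem} is an elementary case of the stability of intersections of convex sets (Rockafellar and Wets, 1998, Chapter~4). Convergence of depth regions, a hypothesis here as in MJH, is studied by He and Wang (1997), Zuo and Serfling (2000b) and Dyckerhoff (2016).

Section~\ref{sec:main} recalls the imputation rule and states the consistency theorems. Section~\ref{sec:depths} treats particular depths and states the Mahalanobis theorem. Section~\ref{sec:ex} shows that our amendments to the printed statements cannot be dropped, and Section~\ref{sec:concl} concludes. The proofs follow as supplementary materials.

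\section{Imputation by depth maximization}\label{sec:main}

\subsection{Data depth and the imputation rule}

\begin{definition}[after Zuo and Serfling, 2000a]
A depth $D(\cdot|X):\R^d\to[0,1]$ depends only on the law of $X$, and is \emph{(P1)} affine invariant, \emph{(P2)} maximal at a center of symmetry, \emph{(P3)} non-increasing along rays from a deepest point, \emph{(P4)} vanishing at infinity, and \emph{(P5)} quasiconcave, meaning that the regions $D_\alpha(X)=\{z:D(z|X)\ge\alpha\}$ are convex.
\end{definition}

For a data set $\bX=(x_1,\dots,x_n)^\top$, the empirical versions are $D_n(\cdot|\bX)$ and $D_{n,\alpha}(\bX)$. We use the standard conventions (Dyckerhoff, 2016). Regions are closed, hence compact for $\alpha>0$. The notation $D_{n,\alpha}(\bX)\to D_\alpha(X)$ means convergence in the Hausdorff distance for each fixed $\alpha$ with $0<\alpha<\max D(\cdot|X)$.

Let $x$ have observed coordinates $obs$ and missing coordinates $miss$, and put $L(x)=\{z\in\R^d:z_{obs}=x_{obs}\}$. When the empirical depth is positive somewhere on $L(x)$, the rule in equation~(3) of MJH is
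\[
ID\bigl(x,D_n(\cdot|\bX)\bigr)=\ave\,\argmax_{z\in L(x)}D_n(z|\bX),
\]
where $\ave$ is the barycenter of a compact convex set. In the proofs this case always occurs for large $n$, so their rule for the other case plays no role.

Following MJH, we consider fixed points of this rule. Call a completion $\bY$ of an incomplete data set $\bX$ \emph{self-consistent} if $y_i=ID(x_i,D_n(\cdot|\bY))$ for each incomplete row $i$.

\subsection{Theoretical properties for elliptical distributions}

Throughout, $d\ge2$ and the rows of $\bX$ are independent copies of
\[
X=\mu+R\,\Sigma^{1/2}U .
\]
Here $\Sigma$ is positive definite, $U$ is uniform on the unit sphere, and $R\ge0$ is independent of $U$, with a density that is positive on $(0,\infty)$. This includes the strictly decreasing densities assumed by MJH.

Write $\|z\|_\Sigma^2=z^\top\Sigma^{-1}z$, and let $\pi$ replace the missing coordinates by their conditional center:
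\[
\pi(x)=\mu+\Sigma_{\cdot,obs}\,\Sigma_{obs,obs}^{-1}(x_{obs}-\mu_{obs}).
\]
A point $\mu+\Sigma w$ with $w_{miss}=0$ lies in $L(x)$ exactly when $\Sigma_{obs,obs}w_{obs}=x_{obs}-\mu_{obs}$. Hence, for $z\in L(x)$,
\begin{equation}\label{eq:normal}
z=\pi(x)\iff\bigl(\Sigma^{-1}(z-\mu)\bigr)_{miss}=0 .
\end{equation}
Since $z-\pi(x)$ vanishes on $obs$, we get Pythagoras' identity
\begin{equation}\label{eq:pyth}
\|z-\mu\|_\Sigma^2=\|\pi(x)-\mu\|_\Sigma^2+\|z-\pi(x)\|_\Sigma^2,\qquad z\in L(x).
\end{equation}

Let $Z$ equal $\pi(X)$ with probability $p$ and $X$ otherwise, the choice being independent of $X$. The population statements treated by MJH are the cases $p=0$ and $|miss|=1$ of the next proposition.

\begin{proposition}[Population imputation]\label{prop}
For any depth, any $p\in[0,1]$ and any $x$, the set of maximizers of $D(\cdot|Z)$ on $L(x)$ contains $\pi(x)$ and is symmetric about it.
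\end{proposition}

The step from samples to populations is deterministic. For $K\subset\R^d$, write $K_{obs}=\{z_{obs}:z\in K\}$.

\begin{lemma}[Imputed points stay in a region]\label{lem}
Let $\alpha>0$, and let $\bW_n$ be data sets whose regions $D_{n,\alpha}(\bW_n)$ converge to a compact set $K$. If $x_{obs}$ is interior to $K_{obs}$, then the points $ID(x,D_n(\cdot|\bW_n))$ are bounded for large $n$, and all their cluster points lie in $K\cap L(x)$.
\end{lemma}

Theorem~\ref{thm:row} concerns one point imputed from a complete sample.

\begin{theorem}[One row consistency]\label{thm:row}
Let $D$ be a depth with $D_{n,\alpha}(\bX)\to D_\alpha(X)$ a.s., and suppose that
\begin{equation}\tag{N}
P_X\{z:D(z|X)=\alpha\}=0\quad\text{for every }\alpha .
\end{equation}
Then $ID(x,D_n(\cdot|\bX))\to\pi(x)$ a.s.\ for every $x$ with $|obs|\ge1$.
\end{theorem}

MJH omit (N) from their statement but use it as a fact in their proof. It does not follow from (P1)--(P5), and the theorem fails without it (Section~\ref{ex:1}).

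Theorem~\ref{thm:col} concerns one incomplete variable. Fix $j$, and let the $j$th entry of each row be missing with probability $p\in(0,1)$, independently of everything else. Define $\pi$ and $Z$ with $miss=\{j\}$.

\begin{theorem}[One column consistency]\label{thm:col}
Let $D$ be a depth, let $\bY=\bY_n$ be self-consistent completions with $D_{n,\alpha}(\bY)\to D_\alpha(Z)$ a.s., and suppose that
\begin{equation}\tag{U}
D(\cdot|Z)\text{ has only one maximizer on each line }L(x).
\end{equation}
Then, almost surely, $y_i\to\pi(x_i)$ for every incomplete row $i$.
\end{theorem}

MJH impose the convergence hypothesis on a data set $\boldsymbol Z$ that they do not define. We take it to be the completed sample. If it is instead an i.i.d.\ sample from $Z$, the statement is false, even under (U) and for the zonoid depth (Section~\ref{ex:3}). Condition (U) is our addition. Without it the statement is false under either reading (Section~\ref{ex:2}).

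\section{Which depths qualify?}\label{sec:depths}

MJH apply their theorems to three depths. The Tukey (1975) depth of $z$ is the infimum of the probabilities of closed halfspaces containing $z$. The zonoid depth (Koshevoy and Mosler, 1997) has regions
\[
D_\alpha(X)=\{\E[wX]:0\le w\le1/\alpha,\ \E[w]=1\},
\]
where the random weight $w$ can always be replaced by $\E[w|X]$. The Mahalanobis depth is $(1+\|z-\E X\|^2_{\operatorname{Cov}X})^{-1}$. For these depths, (N) and (U) cost nothing.

\begin{proposition}\label{prop:three}
Conditions \emph{(N)} and \emph{(U)} are satisfied by the Tukey depth, by the zonoid depth when $X$ has a first moment, and by the Mahalanobis depth when $X$ has a second moment.
\end{proposition}

For all three, the regions of an i.i.d.\ sample from $X$ converge almost surely (Dyckerhoff, 2016, Examples~4.1--4.3), so Theorem~\ref{thm:row} applies with no further assumption.

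\subsection{Mahalanobis depth}

Theorem~3 of MJH asserts that (a) below implies (b)--(e), with $0<\sigma^2\le\lambda_d$. We obtain an equivalence.

\begin{theorem}\label{thm:mah}
Let $\bY$ be a completion of an arbitrary incomplete data set, with mean $\mu_{\bY}$ and invertible covariance matrix $\Sigma_{\bY}$. Let $\bY-\mathbf1\mu_{\bY}^\top=\boldsymbol U\boldsymbol\Lambda^{1/2}\boldsymbol V^\top$ be a thin singular value decomposition, with $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $\sigma^2>0$. The following are equivalent.
\begin{itemize}
\item[(a)] Each incomplete row $y_i$ maximizes the {\bf Mahalanobis depth} with respect to $\bY$ on $L(x_i)$.
\item[(b)] Each incomplete row is given by the {\bf conditional mean}, that is, by multiple-output regression: $y_i=\pi(x_i)$, with $\pi$ computed from $\mu_{\bY}$ and $\Sigma_{\bY}$.
\item[(c)] Each imputed entry $y_{ij}$ equals its fitted value in the {\bf single-output regression}, with intercept, of column $j$ on the other columns.
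\item[(d)] $\bY$ is a {\bf stationary point} of $\det\Sigma_{\bY}$ as a function of the imputed entries.
\item[(e)] Each imputed entry is reproduced by {\bf regularized PCA}:
\[
y_{ij}=\mu_{\bY,j}+\sum_{s=1}^d\boldsymbol U_{is}\,\frac{\lambda_s-\sigma^2}{\sqrt{\lambda_s}}\,\boldsymbol V_{js}.
\]
\end{itemize}
\end{theorem}

The factor in (e) is that of Josse and Husson (2012) and of the proof in MJH; the square root is misplaced in the statement of MJH. Combining (c) with the missing-plot argument of Yates (1933) removes the convergence hypothesis from Theorem~\ref{thm:col} for this depth.

\begin{corollary}\label{cor}
In the one-column model, let $X$ have a second moment. For any self-consistent Mahalanobis completions, $y_i\to\pi(x_i)$ a.s.\ for every incomplete row $i$.
\end{corollary}

\section{Counterexamples}\label{sec:ex}

This section is not needed for the proofs. Take $d=2$, $\mu=0$, $\Sigma=I$ and $R$ standard exponential, so that $\operatorname{Cov}X=I$. Only the second coordinate can be missing, and its conditional center is $0$.

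The depths built in Sections~\ref{ex:1} and~\ref{ex:2} are affine invariant and quasiconcave, and they vanish at infinity. At $X$ and $Z$ respectively they also satisfy (P2) and (P3), as the statements of MJH require. For laws to which the formulas do not apply, use the Tukey depth.

\subsection{One row without (N)}\label{ex:1}

Given a law with third moments and invertible covariance, let $w$ be the point $z$ standardized by the mean and covariance, and let $W$ be the standardized random vector. With the skewness vector $\gamma=\E[|W|^2W]$ of M\'ori, Rohatgi and Sz\'ekely (1993) and the normal distribution function $\Phi$, define the depth of $z$ as
\[
\min\bigl\{(1+|w|^2)^{-1},\ \Phi(\gamma^\top w+|\gamma|)\bigr\}.
\]
For $X$ we have $\gamma=0$, and for samples $\gamma\to0$ a.s. The sample region at a level $0<\alpha\le1/2$ is therefore eventually the sample Mahalanobis ellipse, and at a higher level it is eventually empty. Thus the regions converge.

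Take $x_{obs}=0$. On the segment $\{0\}\times[-\frac12,\frac12]$, the sample depth eventually equals its second term. The vertical slope of $\gamma^\top w$ is a rational function of the data. For $n\ge4$ it is nonzero at the sample made of $(1,0)$, $(0,1)$ and $n-2$ copies of the origin, so it is nonzero almost surely. The depth is then strictly monotone on the segment, and its interval of maximizers on $L(x)$ avoids the open segment. Hence the imputed value eventually has modulus at least $1/2$.

\subsection{One column without (U)}\label{ex:2}

Consider a law with exactly one line $\ell$ of mass in $(\frac12,1)$, whose conditional law off $\ell$ has invertible covariance. Choose affine coordinates $(s,t)$ that standardize this conditional law and in which $\ell=\{t=\tau\}$. They are unique up to signs. With $a$ the largest mass of a single point, define the depth as
\[
\bigl(1+\max\{\,|s|+a^{1/4}|t-\tau|,\ |t|-2\,\}\bigr)^{-1}.
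\]
Let $p=2/3$. For $Z$ we have $a=0$, and the regions are the rectangles $[-r,r]\times[-r-2,r+2]$ with $r=1/\alpha-1$.

Form $\bY$ by setting every missing entry to $1$. Almost surely, for large $n$, we have $\ell=\{z_2=1\}$ and $a=1/n$. Moreover $(s,t)\to(z_1,z_2)$, with errors $o(n^{-1/4})$ in the coefficients, by the law of the iterated logarithm. So the regions of $\bY$ converge to those of $Z$. The same argument, with $0$ in place of $1$, applies to an i.i.d.\ sample from $Z$.

Along a vertical line, $s$ has slope $o(n^{-1/4})$ and $t$ has slope tending to $1$. For large $n$, therefore, $|s|+n^{-1/4}|t-\tau|$ is minimized only on $\ell$, where $|t|-2<0$. Thus $\bY$ is self-consistent, although all its imputed values equal $1$.

\subsection{One column with convergence assumed only for samples from $Z$}\label{ex:3}

Take the zonoid depth. It satisfies (U), and the regions of an i.i.d.\ sample from any law with a first moment converge a.s.\ (Mosler, 2002, Corollary~3.11).

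Write $y_k=(u_k,v_k)$; the $u_k$ are a.s.\ distinct from each other and from their mean $\bar u$. Maximizing depth on $L(x_i)$ means minimizing $\max_k\omega_{ik}$ over probability weights with $\sum_k\omega_{ik}u_k=u_i$. If $u_i>\bar u$, then $u_i$ is the largest weighted mean attainable under the optimal cap on the weights. The optimal weights are thus unique: they fill the largest $u_k$ up to the cap, in order. The case $u_i<\bar u$ is symmetric. Self-consistency is therefore the linear system
\[
v_i=\sum_k\omega_{ik}v_k\qquad(i\text{ incomplete}),
\]
whose coefficients depend only on the $u_k$.

For the two rows with extreme $u_k$, the equation is trivial. Every other row puts positive weight on one of these two. Hence the Neumann series solves the system, whatever values the extreme rows have. If $N$ indexes the largest $u_k$ and $u_i>\bar u$, the solution $v_i$ depends on $v_N$ with coefficient at least $\omega_{iN}>0$.

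Fix an incomplete row $i$ with $u_i>0$. The sequence $(u_k)$ has infinitely many records, each incomplete independently with probability $p$. So, almost surely, $v_N$ is free for infinitely many $n$, and can then be chosen to make $v_i=1$.

\section{Conclusions}\label{sec:concl}

The orthogonality relation \eqref{eq:normal} underlies all three theorems. Applied to the population, it locates the conditional center, and convexity keeps the imputed points nearby. Applied to the completed sample, it gives the Mahalanobis equivalences.

The consistency theorems cannot be proved exactly as printed, but conditions (N) and (U) exclude none of the three depths to which MJH apply them. We have not determined whether the particular completions returned by the algorithm of MJH, for the Tukey or zonoid depth, satisfy the convergence hypothesis of Theorem~\ref{thm:col}.

\section*{References}
{\small
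\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Buck, S.~F. (1960). A method of estimation of missing values in multivariate data suitable for use with an electronic computer. \emph{J. Roy. Statist. Soc. B} 22, 302--306.
\item Dyckerhoff, R. (2004). Data depths satisfying the projection property. \emph{Allg. Stat. Arch.} 88, 163--190.
\item Dyckerhoff, R. (2016). Convergence of depths and depth-trimmed regions. arXiv:1611.08721.
\item He, X. and Wang, G. (1997). Convergence of depth contours for multivariate datasets. \emph{Ann. Statist.} 25, 495--504.
\item Josse, J. and Husson, F. (2012). Handling missing values in exploratory multivariate data analysis methods. \emph{J. Soc. Fr. Stat.} 153(2), 79--99.
\item Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} 25, 1998--2017.
\item Liu, R.~Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. \emph{J. Amer. Statist. Assoc.} 88, 252--260.
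\item M\'ori, T.~F., Rohatgi, V.~K. and Sz\'ekely, G.~J. (1993). On multivariate skewness and kurtosis. \emph{Theory Probab. Appl.} 38, 547--551.
\item Mosler, K. (2002). \emph{Multivariate Dispersion, Central Regions and Depth: The Lift Zonoid Approach}. Springer.
\item Mozharovskyi, P., Josse, J. and Husson, F. (2020). Nonparametric imputation by data depth. \emph{J. Amer. Statist. Assoc.} 115, 241--253. We refer throughout to arXiv:1701.03513, version dated August 6, 2018.
\item Rockafellar, R.~T. and Wets, R.~J.-B. (1998). \emph{Variational Analysis}. Springer.
\item Tukey, J.~W. (1975). Mathematics and the picturing of data. \emph{Proc. Int. Congress of Mathematicians, Vancouver}, vol.~2, 523--531.
\item Yates, F. (1933). The analysis of replicated experiments when the field results are incomplete. \emph{Empire J. Exp. Agric.} 1, 129--142.
\item Zuo, Y. and Serfling, R. (2000a). General notions of statistical depth function. \emph{Ann. Statist.} 28, 461--482.
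\item Zuo, Y. and Serfling, R. (2000b). Structural properties and convergence results for contours of sample statistical depth functions. \emph{Ann. Statist.} 28, 483--499.
\end{list}}

\clearpage
\section*{Supplementary materials: Proofs}

We use that the law of $X$ is preserved by every affine map that preserves $\|z-\mu\|_\Sigma$.

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop}:}
By \eqref{eq:pyth}, the reflection $S(z)=2\pi(z)-z$ preserves the law of $X$. It fixes $\pi(X)$, so it preserves the law of $Z$, and (P1) gives $D(S(z)|Z)=D(z|Z)$. On $L(x)$ it is the reflection through $\pi(x)$. As $\pi(x)$ is the midpoint of $z$ and $S(z)$, (P5) gives $D(\pi(x)|Z)\ge D(z|Z)$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem}:}
Put $K_n=D_{n,\alpha}(\bW_n)$, and let $K_{obs}$ contain the closed ball of radius $\rho>0$ about $x_{obs}$. If $K_n$ misses $L(x)$, separation gives a unit vector $e$ with $e^\top(z_{obs}-x_{obs})\le0$ on $K_n$. A point of $K$ projecting to $x_{obs}+\rho e$ is then at distance at least $\rho$ from $K_n$, which is impossible for large $n$.

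Thus $K_n$ eventually meets $L(x)$. The convex set $K_n\cap L(x)$ then contains all maximizers of the depth on $L(x)$, and so their barycenter. Since $K_n\to K$, the claim follows.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:row}:}
By (P1), $D(z|X)=g(\|z-\mu\|_\Sigma)$ for some function $g$, which is non-increasing by (P5). Every shell has positive probability, so (N) makes $g$ strictly decreasing. In particular, $0<g(r)<g(0)$ for $r>0$.

Put $c=\pi(x)$, fix $\varepsilon>0$, and let $r^2=\|c-\mu\|_\Sigma^2+\varepsilon^2$. The region at level $g(r)$ is $K=\{z:\|z-\mu\|_\Sigma\le r\}$. It has $c$ in its interior, so $x_{obs}$ is interior to $K_{obs}$. By \eqref{eq:pyth}, $\|z-c\|_\Sigma\le\varepsilon$ on $K\cap L(x)$. Lemma~\ref{lem} gives
\[
\limsup_n\|ID(x,D_n(\cdot|\bX))-c\|_\Sigma\le\varepsilon\quad\text{a.s.}
\]
Let $\varepsilon\to0$ along a sequence.\hfill$\Box$

\bigskip
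\noindent{\bf Proof of Theorem~\ref{thm:col}:}
By Proposition~\ref{prop} and (U), $c=\pi(x_i)$ is the only maximizer of $D(\cdot|Z)$ on $L(x_i)$. In particular, $D(c|Z)>0$.

The vector $x_{i,obs}$ has a density, and boundaries of convex sets are Lebesgue null. So, almost surely, it lies on the boundary of none of the sets $D_\alpha(Z)_{obs}$ with $\alpha$ rational. For rational $\alpha\in(0,D(c|Z))$ it belongs to this set, and is therefore interior to it. By Lemma~\ref{lem}, $y_i$ stays bounded as $n\to\infty$, and its cluster points lie in $D_\alpha(Z)\cap L(x_i)$. Letting $\alpha\uparrow D(c|Z)$ leaves $c$ as the only cluster point. This holds simultaneously for the countably many incomplete rows.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:mah}:}
Put
\[
C=\bY-\mathbf1\mu_{\bY}^\top,\qquad G=C(C^\top C)^{-1}=\boldsymbol U\boldsymbol\Lambda^{-1/2}\boldsymbol V^\top .
\]
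We show that each of (a)--(e) says that $G_{ij}=0$ at every missing position.

Row $i$ of $G$ is a positive multiple of $\Sigma_{\bY}^{-1}(y_i-\mu_{\bY})$. Identities \eqref{eq:normal} and \eqref{eq:pyth} are algebraic, so they hold for $\mu_{\bY}$ and $\Sigma_{\bY}$. Now \eqref{eq:normal} settles (b), and with $miss=\{j\}$ it settles (c). By \eqref{eq:pyth}, (a) is equivalent to (b).

For (d), Jacobi's formula and $G^\top\mathbf1=0$ give
\[
\mathrm d\log\det\Sigma_{\bY}=\mathrm d\log\det(C^\top C)=2\operatorname{tr}(G^\top\mathrm dC)=2\sum_{i,j}G_{ij}\,\mathrm dy_{ij}.
\]
Finally, the right-hand side of (e) is $y_{ij}-\sigma^2G_{ij}$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Corollary~\ref{cor}:}
By Theorem~\ref{thm:mah}(c), the imputed rows have zero residual in the regression of column $j$ on the others. Its coefficients therefore solve the normal equations of the complete rows alone. By the strong law of large numbers they converge to the population coefficients. These are the coefficients of $\pi$, because $\E X=\mu$ and $\operatorname{Cov}X$ is a positive multiple of $\Sigma$.\hfill$\Box$

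\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:three}:}
The Mahalanobis depths of $X$ and $Z$ are strictly decreasing functions of positive definite quadratic forms, which gives (N) and (U).

For the other two depths, standardize so that $X$ is spherical and $\pi$ is an orthogonal projection. A coordinate $\xi$ of $X$ has a continuous, strictly increasing distribution function. The Tukey depth of $z$ is $P(\xi\ge|z|)$. The zonoid region at level $\alpha$ is the ball whose radius is the mean of the upper $\alpha$-tail of $\xi$, and this radius decreases continuously and strictly from $\infty$ to $0$. Both depths thus decrease strictly in $|z|$, which gives (N).

For (U), let $c=\pi(x)$ and $z\in L(x)\setminus\{c\}$. It suffices to prove
\[
D(z|Z)\le D(z|X)<D(c|X)\le D(c|Z).
\]
The middle inequality follows from \eqref{eq:pyth}.

\emph{Tukey depth.} The halfspace $\{y:z^\top y\ge|z|^2\}$ has probability $D(z|X)$ under $X$. Under $\pi X$ it has probability $P(|\pi z|\,\xi\ge|z|^2)\le D(z|X)$. This gives the first inequality. If a closed halfspace $H$ contains $c$, so does $\pi^{-1}(H)$, which is a closed halfspace or all of $\R^d$. Hence $P(X\in H)$ and $P(\pi X\in H)$ are both at least $D(c|X)$, which gives the last.

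\emph{Zonoid depth.} If $\E[B|A]=A$, then $\E[w(A)A]=\E[w(A)B]$, so $D_\alpha(A)\subset D_\alpha(B)$. Symmetry under $S$ gives $\E[X|\pi X]=\pi X$, whence $\E[Z|\pi X]=\pi X$ and $\E[X|Z]=Z$. Therefore
\[
\pi D_\alpha(X)=D_\alpha(\pi X)\subset D_\alpha(Z)\subset D_\alpha(X).
\]
Since $\pi c=c$, both outer inequalities follow.\hfill$\Box$

\end{document}
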